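\documentclass{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Optimizing the Partitioning Directions of No-collision Transportation Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimizing the Partitioning Directions}
\institute{}
\maketitle

\begin{abstract}
Two sets of $n$ points can be matched by halving both with parallel hyperplanes and recursing. The resulting \textit{no-collision} transportation maps are fast to compute and often nearly optimal in experiments. Nurbekyan, Iannantuono, and Oberman, who introduced them, proposed choosing the partitioning directions so as to minimize the transportation cost. Here, we study the limits of this proposal when all cuts are median cuts and their directions are free. First, we construct planar sets for which every choice of directions exceeds the $q$-Wasserstein distance by a factor of order $n$, for all $q\geq1$. Second, we fix a rational $q\geq 1$ and a small $\varepsilon>0$, and assume the exponential time hypothesis. Then no algorithm with run-time $n^{o(\log n)}$ distinguishes planar inputs on which some directions are within a factor $1+\varepsilon$ of optimal transportation from those on which all directions lose a factor $n^{1-\varepsilon}$. The time bound is sharp: in fixed dimension, the best directions can be found in $n^{O(\log n)}$ operations. For $q=1$, the exponent of $n$ in both approximation factors is sharp as well.
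\end{abstract}

\section{Introduction}

Let $X,Y\subset\mathbb{R}^d$ be sets of $n$ points, and let $1\leq q<\infty$. A bijection $T:X\to Y$ transports the uniform measure on $X$ to the one on $Y$. Its cost and the optimal cost are
\begin{equation*}
C_q(T)=\Big(\sum_{x\in X}|x-T(x)|^q\Big)^{1/q},\qquad W_q(X,Y)=\min_T C_q(T).
\end{equation*}
Thus, $W_q$ is the $q$-Wasserstein distance, up to a normalization that cancels in all ratios below.

In \cite{nio}, Nurbekyan, Iannantuono, and Oberman construct transportation maps without optimization. They pick a direction, halve $X$ and $Y$ by hyperplanes orthogonal to it, and repeat on the two pairs of halves. This \textit{binary-space-partitioning (BSP)} algorithm takes $O(n\log n)$ time. Its output has the \textit{no-collision} property: particles that move from $x$ to $T(x)$ at constant velocities during a common time interval never meet. In several of their experiments, alternating horizontal and vertical cuts come within a few percent of the optimal cost. They suggest searching for the directions that minimize the cost, and they leave both this problem and the approximation error open.

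Denote by $B_q(X,Y)$ the smallest cost of a BSP map when each of the $n-1$ directions is chosen separately, with full knowledge of $X$ and $Y$. The suggestion raises two questions. How close is $B_q$ to $W_q$? How hard is it to find good directions when they exist?

Later work provides special cases, heuristics, and numerical evidence. Negrini and Nurbekyan \cite{nn} prove that BSP maps are optimal for translations and, with axis-parallel cuts, for dilations. They ask how the performance depends on the sequence of cuts. Genest et al.\ \cite{bspot} use random trees, select directions by a heuristic based on Gaussian approximations, and merge the resulting matchings. Zhang, Wang, and Zhang \cite{srrm} observe a loss of accuracy when $Y$ is a small perturbation of $X$, and analyze it for axis-parallel cuts. Genest and Coeurjolly \cite{gc} report the same failure for random trees and overcome it with an auction algorithm. The special case in which all cuts share one optimized direction is studied in \cite{mahey,tanguy}. We know of no earlier result that shows $B_q/W_q$ to be unbounded, and of no hardness result for computing $B_q$.

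We answer the first question in Theorem \ref{thm:linear}: already in the plane, $B_q/W_q$ can be of order $n$. The loss occurs at the first cut, whatever its direction. The example is stable under perturbations, and it also gives unbounded ratios for the absolutely continuous measures considered in \cite{nio}.

Our main result, Theorem \ref{thm:hard}, answers the second question. Under the exponential time hypothesis, time $n^{o(\log n)}$ does not suffice to distinguish planar inputs with
\begin{equation*}
B_q\leq(1+\varepsilon)W_q\qquad\mbox{from those with}\qquad B_q\geq n^{1-\varepsilon}W_q.
\end{equation*}
Two elementary upper bounds complement these results. In fixed dimension, the best directions can be found in $n^{O(\log n)}$ operations: Proposition \ref{prp:search}. Furthermore, using one random direction throughout gives an expected $C_1$ cost of at most $(2n-1)W_1$: Proposition \ref{prp:random}. Hence, the worst-case value of $B_1/W_1$ has order $n$. Under the same hypothesis, no polynomial-time choice of directions improves on the guarantee of a random direction by a power of $n$, even when it is compared only with $B_1$.

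Both lower bounds rest on one mechanism. If points are paired along lines through a \textit{pivot}, then all halving lines pass through the pivot. We put a few sources at the pivot and shift their targets slightly. The two parallel lines of a cut then enclose a thin strip, and a point in this strip forces a long displacement. In the hardness proof, this confines each line to a few slopes, which encode the value of a variable. A convex cell at depth $O(\log n)$ can store on the order of $\log n$ variables on its sides, and we use these sides to check a square grid of constraints. The main difficulty is to make one point set symmetric in this sense about the pivots of all nodes of a branching tree at once.

Rotating a halving line about a point is a classical device \cite{lovasz}. Grids of constraints as a source of geometric lower bounds are due to Marx \cite{marx}; see also \cite{ms}. Obtaining quasi-polynomial lower bounds by grouping variables into blocks of square-root size goes back to \cite{mv,py}.

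In Section \ref{sec:main}, we prove the linear lower bound and derive the hardness result from a geometric construction, Theorem \ref{thm:realization}. Section \ref{sec:further} contains the upper bounds and discusses the scope of the results. The construction is carried out in the Appendix.

\section{BSP maps with optimal directions}\label{sec:main}

We begin by fixing the class of maps over which we optimize.

\begin{definition}\label{def:bsp}
Suppose that $|X|=|Y|=n\geq2$. A \textit{cut} of $(X,Y)$ is a pair of hyperplanes $\{z\cdot v=s\}$ and $\{z\cdot v=s'\}$, the first missing $X$ and the second missing $Y$, such that
\begin{equation*}
X'=\{x\in X:~x\cdot v<s\},\qquad Y'=\{y\in Y:~y\cdot v<s'\}
\end{equation*}
have $\lfloor n/2\rfloor$ elements each. A bijection $T:X\to Y$ is a \textit{BSP map} if there is a cut such that $T(X')=Y'$ and the restrictions of $T$ to $X'$ and $X\setminus X'$ are BSP maps. The bijection between two singletons is a BSP map.
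\end{definition}

Thus, $B_q(X,Y)$ is the minimum of $C_q$ over BSP maps. Translating $Y$ does not change which matchings are BSP maps. Neither does embedding a planar pair $(X,Y)$ in $\mathbb{R}^d$, because the hyperplanes of a cut meet the plane in parallel lines. Therefore, planar lower bounds hold for every $d\geq2$.

\begin{theorem}\label{thm:linear}
For every even $n\geq200$ there exist $n$-point sets $X,Y\subset\mathbb{R}^2$ in general position such that, for all $q\geq1$,
\begin{equation*}
0<W_q(X,Y)\leq\frac{500}{n},\qquad B_q(X,Y)\geq\frac14.
\end{equation*}
Moreover, let $\mu,\nu$ be the uniform probability measures on the unions of sufficiently small congruent discs centered at $X$ and $Y$. Suppose that $T\sharp\mu=\nu$, and that $T$ sends, $\mu$-a.e., a half-plane of $\mu$-measure $1/2$ into a translate of it of $\nu$-measure $1/2$. Then $\|T-\mathrm{Id}\|_{L^q(\mu)}$ is at least $n/4000$ times the $q$-Wasserstein distance between $\mu$ and $\nu$.
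\end{theorem}

\begin{proof}
Let $c_1,c_2,c_3$ be the vertices of an equilateral triangle inscribed in the unit circle, and let $u_i$ be $c_i$ rotated counter-clockwise by $\pi/2$. The lines through $c_i$ that meet the opposite side have directions $ru_i-2c_i$ with $|r|\leq2/\sqrt3$. Write $n=12+2(m_1+m_2+m_3)$ with $m_i\geq n/8$. For each $i$, take the $m_i$ pairs
\begin{equation*}
c_i\pm(ru_i-2c_i),
\end{equation*}
where $r$ runs over the interior points of the division of $[-2/\sqrt3,2/\sqrt3]$ into $m_i+1$ equal parts. These parts are shorter than $19/n$. Denote the set of all these points by $Z$, and put $c_i'=c_i+\frac{40}{n}u_i$.

Let $\bar\mu$ have mass $1$ at each point of $Z$ and mass $4$ at each $c_i$. Define $\bar\nu$ in the same way with $c_i'$ in place of $c_i$. We call $Z$ and the three sets $\{c_i,c_i'\}$ \textit{classes}. Different classes are at distance at least $1/2-40/n\geq0.3$.

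A \textit{weak cut} consists of a unit vector $v$, numbers $s,s'$, and measures $\mu'\leq\bar\mu$, $\nu'\leq\bar\nu$ of mass $n/2$. We require that $\mu'$ be carried by $\{z\cdot v\leq s\}$ and $\bar\mu-\mu'$ by $\{z\cdot v\geq s\}$, and likewise for $\nu'$ with $s'$. We claim that every weak cut satisfies
\begin{equation}\label{eq:imbalance}
|\mu'(A)-\nu'(A)|\geq1\quad\mbox{for some class }A.
\end{equation}
Assume that $c_1$ has the middle value of $c_i\cdot v$, and let $L$ be the line through $c_1$ orthogonal to $v$. It meets the opposite side, so $|u_1\cdot v|\geq\sqrt3/2$. In barycentric coordinates $(\beta_1,\beta_2,\beta_3)$ we have that
\begin{equation*}
(z-c_1)\cdot v=a_2\beta_2+a_3\beta_3,\qquad a_j=(c_j-c_1)\cdot v,
\end{equation*}
where $a_2a_3\leq0$ and $(a_2,a_3)\neq0$. For a pair at $c_2$ or $c_3$, the signs of $(\beta_2,\beta_3)$ are $(+,-)$ and $(-,+)$. Hence, $L$ strictly separates every such pair. It also strictly separates the pairs at $c_1$, except that one of them may lie on $L$ when $a_2a_3<0$. In particular, each open side of $L$ has $\bar\mu$-mass at most $n/2$, and we may take $s=c_1\cdot v$ without changing $\mu'$.

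On each side of $L$ there is a point of $Z$ at a positive distance less than $19/n$. If $|s'-s|>19/n$, one of these points lies strictly between the two lines, and \eqref{eq:imbalance} holds for $Z$. Otherwise, since $|(c_1'-c_1)\cdot v|>34/n$, the $\nu'$-mass of $c_1'$ is $0$ or $4$. There are two cases.

\noindent a) $a_2a_3<0$. The open sides of $L$ have equal masses, so $\mu'$ takes half of the mass on $L$. At most two units of the latter lie outside $c_1$. Therefore, $1\leq\mu'(\{c_1\})\leq3$, and \eqref{eq:imbalance} follows.

\noindent b) $a_2=0$, say. Then $\mu'(\{c_1,c_2\})$ is $2$ or $6$. On the other hand, $u_2\cdot v=-u_1\cdot v$, and so $\nu'(\{c_1',c_2'\})=4$. One of these two classes satisfies \eqref{eq:imbalance}.

Next, displace the mass of $\bar\mu$ and $\bar\nu$ by at most $r_0$. If $r_0$ is small, every weak cut has an imbalance of at least $1/2$ in the $0.01$-neighborhood of some class. Indeed, a weak limit of counterexamples as $r_0\to0$ would violate \eqref{eq:imbalance}. Thus, a map that respects a weak cut moves mass at least $1/2$ over a distance at least $1/4$.

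Replace each atom of mass $4$ by four nearby points, and perturb all points into general position. Every BSP map then moves some point by at least $1/4$. Moving the twelve units of mass from the $c_i$ to the $c_i'$ costs $480/n$, so $W_q\leq W_1\leq500/n$ for small perturbations. Finally, spread each point over a small disc. Before normalization, the optimal cost is at most $500/n$, whereas $T$ costs at least $2^{-1/q}/4\geq1/8$.\qed
\end{proof}

We now turn to the search for good directions. The \textit{exponential time hypothesis (ETH)} \cite{ip} states that, for some $c>0$, 3-SAT with $r$ variables cannot be decided in deterministic time $O(2^{cr})$. By \cite{ipz}, it implies that 3-colorability of graphs with $r$ vertices cannot be decided in time $2^{o(r)}$.

Let $t$ be a power of two, and put $N=9^t$ and $[N]=\{1,\dots,N\}$. A \textit{grid problem of size $t$} has a variable with values in $[N]$ at each vertex of the square grid $\{0,\dots,t\}^2$, and a relation, that is, a subset of $[N]^2$, on each edge. It is \textit{solvable} if some assignment satisfies all relations. The next lemma is standard.

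\begin{lemma}\label{lma:grid}
Under ETH, solvability of grid problems cannot be decided in time $2^{o(t^2)}$.
\end{lemma}

\begin{proof}
Given a graph with $r$ vertices, take $\sqrt r\leq t\leq2\sqrt r$. After adding isolated vertices, divide the vertex set into groups $V_0,\dots,V_t$ of size $t$. The variable at $(i,j)$ is a pair of 3-colorings, one of $V_i$ and one of $V_j$. It is admissible if the two colorings define a proper coloring of $V_i\cup V_j$; in particular, they must coincide if $i=j$. The relations require admissibility, agreement of the first colorings when $i$ is fixed, and agreement of the second colorings when $j$ is fixed. Solutions correspond to proper colorings of the graph, and the construction takes time $2^{O(t)}$.\qed
\end{proof}

Our first step is to store the variables on the sides of convex polygons.

\begin{definition}\label{def:scheme}
A \textit{scheme} is a finite binary tree of closed convex polygons $P_w$ whose root is the unit square. At each inner node $w$, a chord divides $P_w$ into its two children in one of two ways.

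\noindent1. In a \textit{trim}, the chord joins the midpoints of two sides. One child is \textit{discarded} and is a leaf. The other is \textit{kept}.

\noindent2. In a \textit{split}, the chord is a diagonal, and both children are kept.

Each trim carries a variable with values in $[N]$. If the chord of a trim $w$ ends on the chord of an ancestor trim $w'$, this endpoint may carry a relation between the two variables. It is then called a \textit{contact}. We require that the endpoints of all diagonals be distinct, and that none of them be a contact.
\end{definition}

Note that a point inside the chord of a trim is an endpoint of at most one other trim. Indeed, one side of the chord is discarded, and on the other side the point is a vertex after its first use.

\begin{lemma}\label{lma:scheme}
For every grid problem of size $t$, one can construct in time $2^{O(t)}$ a scheme of height $O(t)$ whose relations can all be satisfied if and only if the problem is solvable.
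\end{lemma}

\begin{proof}
A \textit{corner trim} joins the midpoints of two adjacent sides and discards the triangle. It adds one side and removes none. We label certain sides by grid vertices. A labeled side lies on the chord of a trim, whose variable serves as a copy of the grid variable. To \textit{duplicate} a labeled side, we make a corner trim at one of its ends, give the new side the same label, and impose equality at its contact with the old side.

We process rectangular blocks of the grid. The polygon of a block has one labeled side for each boundary vertex of the block, in the same cyclic order. For the whole grid, we obtain such a polygon by $4t$ corner trims.

If the block is not a unit square, we halve its longer dimension along a grid segment with vertices $s_0,\dots,s_p$. First, we duplicate $s_0$. For $i=1,\dots,p-1$, we trim the corner between the two copies of $s_{i-1}$, label the new side by $s_i$, and duplicate it. Next, we duplicate $s_p$. The cyclic sequence of labels becomes
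\begin{equation*}
s_0,\dots,s_{p-1}\mid s_{p-1},\dots,s_0,~A,~s_p\mid s_p,~A',
\end{equation*}
where $A,A'$ are the two remaining arcs of the boundary. We trim the two marked corners, without labels or relations. Finally, we split along a diagonal from an endpoint of one new side to an endpoint of the other. The two children have the labels required for the two halves of the block. By the note preceding the lemma, the endpoints of the diagonal are as in Definition \ref{def:scheme}.

If the block is a unit square, we make one trim for each of its four edges $ss'$. The chord joins the sides labeled $s$ and $s'$, and we keep the part that contains the other two labeled sides. We impose equality at the contact with $s$, and the relation of the edge at the contact with $s'$.

Every grid vertex is introduced once, its copies are linked by equalities, and every edge is checked. This proves the equivalence. One halving takes $2p+3$ steps, and $p=t,t/2,t/2,t/4,t/4,\dots$ along a branch. Hence, the height is $O(t)$.\qed
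\end{proof}

The second step is to force every cheap BSP map to follow the scheme. The next theorem does this, and it involves no complexity assumption. Its proof occupies the Appendix.

\begin{theorem}\label{thm:realization}
There is an absolute constant $C\in\mathbb{N}$ with the following property. Fix an integer $m\geq5$, let $t$ be sufficiently large, and put $K=2^{Ct}$, $n=K^{m+1}$. Given a grid problem of size $t$, one can compute, in time polynomial in $n$, two $n$-point sets $X,Y\subset\mathbb{Q}^2$ with coordinates of $O(\log n)$ bits such that:

\noindent1. $W_1(X,Y)\leq K^2/n$,

\noindent2. if the problem is not solvable, every BSP map moves some point by at least $1/K$,

\noindent3. if the problem is solvable, $B_1(X,Y)\leq K^2/n$.
\end{theorem}

We can now prove the main result.

\begin{theorem}\label{thm:hard}
Assume ETH, and fix a rational $q\geq1$ and $0<\varepsilon<1/2$. No deterministic algorithm with run-time $n^{o(\log n)}$ distinguishes between
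\begin{equation*}
B_q(X,Y)\leq(1+\varepsilon)W_q(X,Y)\quad\mbox{and}\quad B_q(X,Y)\geq n^{1-\varepsilon}W_q(X,Y)
\end{equation*}
for $n$-point sets $X\neq Y$ in the plane. This holds even if $n$ is a power of two and the coordinates are rationals of $O(\log n)$ bits.

Consequently, no such algorithm always returns a BSP map of cost at most $n^{1-\varepsilon}B_q(X,Y)$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:realization} with $m\geq5/\varepsilon$, and put $\eta=K^2/n$. Recall that $C_q\leq C_1$. Choose a horizontal vector $\tau$, whose length is a power of two, such that
\begin{equation*}
K\eta\leq L\leq2K\eta,\qquad L=n^{1/q}|\tau|,
\end{equation*}
and put $\tilde Y=Y+\tau$. By Jensen's inequality, $W_q(Y,\tilde Y)=L$. The triangle inequality and the translation invariance of BSP matchings yield
\begin{equation*}
|W_q(X,\tilde Y)-L|\leq\eta,\qquad|B_q(X,\tilde Y)-B_q(X,Y)|\leq L.
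\end{equation*}
In particular, $X\neq\tilde Y$. If the grid problem is solvable and $t$ is large, then
\begin{equation*}
\frac{B_q(X,\tilde Y)}{W_q(X,\tilde Y)}\leq\frac{L+\eta}{L-\eta}\leq\frac{K+1}{K-1}\leq1+\varepsilon.
\end{equation*}
If it is not solvable, then
\begin{equation*}
\frac{B_q(X,\tilde Y)}{W_q(X,\tilde Y)}\geq\frac{1/K-L}{L+\eta}\geq\frac{n}{6K^4}\geq n^{1-\varepsilon}.
\end{equation*}
Since $\log n=O(t)$, an algorithm with run-time $n^{o(\log n)}=2^{o(t^2)}$ would contradict Lemma \ref{lma:grid}.

For the last assertion, recall that $W_q$ can be approximated within a factor of $2$ in polynomial time by solving an assignment problem. Comparing it with the cost of the returned map would distinguish the two cases with $\varepsilon/2$ in place of $\varepsilon$.\qed
\end{proof}

\section{Further properties of BSP maps with optimal directions}\label{sec:further}

The following two propositions show to what extent Theorems \ref{thm:linear} and \ref{thm:hard} are sharp.

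\begin{proposition}[Exhaustive search]\label{prp:search}
Fix $d$. Given $X,Y\subset\mathbb{R}^d$ and the numbers $|x-y|^q$, a BSP map of cost $B_q(X,Y)$ can be found with $n^{O(\log n)}$ arithmetic operations and comparisons.
\end{proposition}

\begin{proof}
Consider the hyperplanes $\{v:~v\cdot(z-z')=0\}$, where $z\neq z'$ both belong to $X$ or both belong to $Y$. They divide $\mathbb{R}^d$ into $n^{O(d)}$ open cells, which can be enumerated with $n^{O(d)}$ operations. Directions in one cell induce the same partitions, and the partitions induced by a cut survive a small change of its direction. We try one direction per cell and solve the two halves independently. The number of operations satisfies $F(n)\leq n^{O(d)}F(\lceil n/2\rceil)$.\qed
\end{proof}

\begin{proposition}[Random direction]\label{prp:random}
Let $v$ be uniformly distributed on $\mathbb{S}^{d-1}$, and let $T_v$ be the BSP map that uses $v$ in every cut. Then
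\begin{equation*}
B_1(X,Y)\leq\mathbb{E}\,C_1(T_v)\leq(2n-1)W_1(X,Y).
\end{equation*}
\end{proposition}

\begin{proof}
Almost surely, $T_v$ is well defined and matches the points in the order of their projections on $v$. Start from an optimal bijection $x_i\mapsto y_i$, and put $u_i=y_i-x_i$. List the sources by their projections, and exchange the targets of neighboring sources whenever these targets are out of order. The process ends at $T_v$.

The targets $y_i,y_j$ are exchanged once if $(x_i-x_j)\cdot v$ and $(y_i-y_j)\cdot v$ have opposite signs, and never otherwise. The exchange adds at most $2|y_i-y_j|$ to the cost. As in \cite{gw}, its probability is $\theta/\pi$, where $\theta$ is the angle between $x_i-x_j$ and $y_i-y_j$. Moreover,
\begin{equation*}
|u_i-u_j|\geq|y_i-y_j|\sin\big(\min\{\theta,\pi/2\}\big)\geq|y_i-y_j|\,\theta/\pi.
\end{equation*}
Hence, the expected increase is at most $2\sum_{i<j}|u_i-u_j|\leq2(n-1)W_1$.\qed
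\end{proof}

For $q>1$, Proposition \ref{prp:random} and H\"older's inequality give $B_q\leq2n^{2-1/q}W_q$. We do not close the gap between this bound and Theorem \ref{thm:linear}. For $d\geq3$, our examples lie in a plane, and we make no claim about inputs in general position in $\mathbb{R}^d$. Finally, the lower bounds concern a single tree of parallel median cuts, as in \cite{nio}. They do not cover unequal cuts, or the algorithms of \cite{bspot,gc,srrm} that combine several trees.

\section*{Appendix}

Here, we prove Theorem \ref{thm:realization}. Fix the scheme given by Lemma \ref{lma:scheme}, and put $\delta=K^{-m}=K/n$.

We write $A\lesssim B$ if $A\leq2^{C_0t}B$, where $C_0$ is an absolute constant that does not depend on $C$ or $m$. Only finitely many such constants occur, and we take $C$ large in terms of them. Thus, a quantity $\lesssim\delta^{j+1}$ is negligible in comparison with a quantity $\gtrsim\delta^j$. Note that $N$ and the number of nodes are $\lesssim1$.

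The vertices of the scheme have coordinates of $O(t)$ bits, because trims only take midpoints. We repeatedly use the following consequence of clearing denominators: for points, lines, segments, and polygons given by rationals of $O(t)$ bits, all nonzero distances and angles are $\gtrsim1$. The parameters $\kappa,\gamma,h,b,\rho$ below are negative powers of two, chosen sufficiently small in this order. Each is $\gtrsim1$ and is independent of $\delta$.

\subsection*{1. Pivots and the refined tree}

Denote by $\ell_w$ the line that contains the chord of an inner node $w$. For a trim, place the \textit{pivot} $c_w$ at $1/3$ of the chord and a \textit{ruler} at $2/3$ of it. For a split, choose an endpoint $o_w$ of the diagonal, and place the pivot $c_w$ at the fraction $\kappa/3$ from $o_w$. For a leaf, let $c_w$ be the mean of three vertices of $P_w$. Other chords meet a given chord only at dyadic fractions of it. Hence, each pivot and each ruler lies on exactly one chord. Each contact lies on exactly two.

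At every inner node $w$, fix affine coordinates $(x,y)$ with coefficients of $O(t)$ bits such that $c_w=(0,0)$ and $\ell_w=\{y=0\}$. They distort distances by a factor $\lesssim1$. For a split, we also require that
\begin{equation}\label{eq:oneside}
x(c_{w'})>0\quad\mbox{whenever }w'\neq w\mbox{ and }c_{w'}\in P_w.
\end{equation}
To achieve this, take a linear form $f$ with
\begin{equation*}
|z-o_w|\lesssim f(z-o_w)\lesssim|z-o_w|,\quad z\in P_w.
\end{equation*}
The sum of rational inner normals of the two sides at $o_w$ provides one. The endpoints of the diagonals are distinct, so for small $\kappa$ we have that $|c_{w'}-o_w|\gtrsim1$, with a constant independent of $\kappa$. Since $|c_w-o_w|\leq\kappa$, the coordinate $x(z)=f(z-c_w)$ satisfies \eqref{eq:oneside}.

Denote by $D_w$ the open disc of radius $\gamma$ around $c_w$. Choose $\gamma$ so that the concentric discs of radius $2\gamma$ are disjoint, lie in the unit square, and meet only those lines, chords, and polygons of the scheme that contain their midpoints $c_w$. By \eqref{eq:oneside}, we may also assume that, in the coordinates of a split $w$,
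\begin{equation}\label{eq:quadrant}
x\gtrsim1\quad\mbox{and}\quad|y|\gtrsim1\quad\mbox{on }P_w\cap D_{w'},\quad w'\neq w.
\end{equation}

Next, we insert two auxiliary nodes after each split $w$. The upper half of $P_w$ is divided along $y=h$, with pivot $c_+=(0,h)$. The lower half is divided along $y=-h$, with pivot $c_-=(0,-h)$. The two thin strips become leaves and are removed from all subsequent polygons. The outer pieces take the places of the kept children of $w$. The auxiliary nodes use translates of the coordinates of $w$.

We take $h$ so small that the strips avoid all rulers, contacts, and discs other than $D_w$, and that $(0,\pm2h)$ lie within $\gamma/2$ of $c_w$. One more condition on $h$ appears after \eqref{eq:g}. The result is the \textit{refined tree}. We denote its height by $k=O(t)$ and the depth of a node by $|w|$. From now on, $P_w$ is the polygon in the refined tree, and the nodes that come from the scheme are called \textit{original}.

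Pivots, rulers, and contacts are called \textit{centers}. They are at mutual distances $\gtrsim1$. Moreover, for each inner node $w$, a center in $P_w$ is at distance $\gtrsim1$ from $\ell_w$ unless it is the pivot of $w$, the ruler of $w$, or a contact that involves $w$.

Choose $b\leq\gamma/4$ so that, in the coordinates of each inner node, the square $[-b,b]^2$ has diameter less than $\gamma/4$. We also require it to be at distance $\gtrsim1$ from all other centers, and from all lines and polygons of the refined tree that do not contain its pivot. Finally, call a point \textit{remote} if the disc of radius $\rho$ around it lies in a leaf polygon. A remote point is at distance at least $\rho$ from every center, and from $\ell_w$ whenever it lies in $P_w$.

\subsection*{2. The points near the centers}

Let $p$ be a ruler or a contact on the chord of a trim $w$. In the coordinates of $w$ we have that $p=(\lambda,0)$ with $|\lambda|\gtrsim1$. Near $p$, we use the rescaled coordinate
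\begin{equation*}
\xi_w=\frac{y}{\lambda\delta}.
\end{equation*}

At a ruler, for each integer $-2N\leq j<2N$, we place a source at $\xi_w=j+\frac14$ and a target at $\xi_w=j+\frac34$, both with $x=\lambda$.

At a contact of $w'$ and $w$, the functions $(\xi_{w'},\xi_w)$ are affine coordinates. For each integer pair $(i,j)\in[-2N,2N]^2$ that does \textit{not} belong to the relation, we place
\begin{equation}\label{eq:contact}
\mbox{sources at }(i,j)\pm(\tfrac12,\tfrac12),\qquad\mbox{targets at }(i,j)\pm(\tfrac12,-\tfrac12).
\end{equation}
We take all these points with multiplicity $2^k$. Denote the total number of these sources by $E$, and put $M=2^{k+2}E$. Then $E,M\lesssim1$.

At each inner node of the refined tree, we define two more sets in its coordinates. The \textit{pivot sources} are
\begin{equation*}
\pm\delta^3(j/M,1),\quad1\leq j\leq M,
\end{equation*}
and the \textit{pivot targets} are their translates by $(\delta,0)$. The \textit{fan} is $\Gamma\cup(-\Gamma)$, where $\Gamma$ is a sequence of points along the polygonal path
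\begin{equation*}
(b,2Nb\delta)\to(b,b)\to(0,b)\to(-b,b)\to(-b,2Nb\delta).
\end{equation*}
We include the five listed points, and we require consecutive points to satisfy
\begin{equation}\label{eq:steps}
|x-x'|\leq\frac{\delta}{16},\qquad|y-y'|\leq\frac{\delta}{16}\min\{y,y'\}.
\end{equation}
This can be done with $|\Gamma|\lesssim\delta^{-1}\log(1/\delta)$. Fan points and pivot sources are called \textit{prescribed}.

\subsection*{3. Symmetry about all pivots}

We define an \textit{orbit} at a node $w$ recursively, allowing repeated points. At a leaf, it is any family of $2^{k-|w|}$ points in $\mathrm{int}(P_w)$. At an inner node, it is the union of an orbit at each child, provided that these two orbits can be paired so that $c_w$ lies on the segment joining each pair.

\begin{lemma}\label{lma:orbits}
There is an orbit at the root that consists of remote points. Furthermore, there is a union of $\lesssim\delta^{-1}\log(1/\delta)$ orbits at the root that contains every prescribed point exactly once, and whose other points are remote.
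\end{lemma}

\begin{proof}
Throughout the proof, $w$ is an original node. If $w$ is a trim, a \textit{block} at $w$ is a pair of points, one inside each child, with $c_w$ between them. If $w$ is a split, a block is a quadruple $(a_+,g_+,g_-,a_-)$ with one point inside each of the four pieces, from top to bottom. Here, $c_\pm$ must lie between $a_\pm$ and $g_\pm$, and the two upper points must admit a pairing with the two lower ones through $c_w$. If we have an orbit at each kept child and distribute their points among blocks, the union of these blocks is an orbit at $w$.

We first show that points lying in discs other than $D_w$ can be completed to blocks by remote points of $D_w$. Suppose that $w$ is a trim, and $a\in\mathrm{int}(P_w)$ lies in such a disc. Then $a$ is at distance at least $\gamma$ from $\ell_w$. The point
\begin{equation}\label{eq:reflect}
a^*=c_w-b(a-c_w)
\end{equation}
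lies within $\gamma/2$ of $c_w$ and at distance at least $b\gamma$ from $\ell_w$. It is remote and forms a block with $a$.

Suppose that $w$ is a split, and $a_\pm$ are any points of the upper and lower kept children that lie in discs other than $D_w$. Put
\begin{equation}\label{eq:g}
p_+=\frac{y(a_+)-h}{x(a_+)},\qquad p_-=-\frac{y(a_-)}{x(a_-)},\qquad g_+=\frac{h}{p_++p_-}\,(-1,p_-).
\end{equation}
By \eqref{eq:quadrant}, we have that $1\lesssim p_\pm\lesssim1$ for small $h$, with constants independent of $h$. Therefore, $g_+$ lies in the upper strip, at distance $\gtrsim h$ from both of its lines and $\lesssim h$ from $c_w$. We take $h$ so small that the last distance is below $\gamma/2$. Then $g_+$ is remote. By construction, $c_+$ lies between $g_+$ and $a_+$, and $c_w$ lies between $g_+$ and $a_-$. Exchanging the two sides defines $g_-$ and completes the block. The bounds in both rules depend only on the inputs lying in the discs, so one value of $\rho$ serves at all depths.

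Call a point \textit{ordinary for $w$} if it is remote and lies in the disc of $w$ or of a descendant of $w$. We claim that:

\noindent a) there is an orbit at $w$ that consists of ordinary points,

\noindent b) if $z\in\mathrm{int}(P_w)$ lies in the disc of a proper ancestor of $w$, there is an orbit at $w$ that consists of $z$ and ordinary points.

We argue from the leaves up. At a leaf, we fill the orbit with copies of $c_w$. At an inner node, a) follows from a) for the kept children and the two completion rules. In b), the point $z$ avoids $\ell_w$ and, for a split, the two strips. If $z$ lies in a kept child, we use b) there, use a) in the other kept child if there is one, and complete. Otherwise, $z$ lies in the discarded child of a trim. We then apply b) to the point $z^*$ from \eqref{eq:reflect} in the kept child, use the block $(z^*,z)$, and complete the other points. This proves the claim, and a) gives the first assertion of the lemma.

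Next, we distribute the prescribed points among blocks. At a trim, they already form pairs $\pm z$. At a split, let $g$ be a point of the upper strip that is prescribed at $w$ or at the upper auxiliary node. We take the block
\begin{equation*}
(2c_+-g,\;g,\;-g,\;g-2c_+).
\end{equation*}
If $g$ is prescribed at $w$, so is $-g$, and the two outer points are remote. Otherwise, all four points are prescribed at the auxiliary nodes. Every prescribed point occurs in exactly one of these blocks, and each block lies in the corresponding disc $D_w$.

Given such a block at $w$, apply b) to its points in the kept children, and complete the other points of the resulting orbits. This gives an orbit at $w$. We extend it to the root through one original ancestor at a time, using the completion rules, and using a) for the other child of each split. All added points are remote.\qed
\end{proof}

\subsection*{4. The sets $X$ and $Y$}

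Let $R$ be the union of orbits from Lemma \ref{lma:orbits}. For large $t$ we have that $|R|+E\leq K/\delta=n$, and all three of $|R|,E,n$ are multiples of $2^k$. We add orbits of remote points to $R$ until $|R|+E=n$. The remote points and the fan points of $R$ are called \textit{common}. Let $X$ consist of the common points and all sources, and let $Y$ consist of the common points and all targets.

To remove repetitions and bound the number of bits, move the points by at most $\delta^4$ to distinct points of $\delta^6\mathbb{Z}^2$. Each point has more than $2n$ available positions. A common point moves in the same way in $X$ and $Y$. The pivot targets are an exception: we keep them as exact translates of the moved pivot sources. Every point of $R$ stays inside its leaf polygon. The whole construction takes time polynomial in $n$.

The sources and targets placed at one center form a \textit{cluster}, which lies within a distance $\lesssim\delta$ of that center. The clusters have $\lesssim1$ points in total. We call the clusters and the set of common points \textit{classes}. Decreasing $\rho$, we may assume that different classes are at distance at least $\rho$, and that each center is at distance at least $\rho$ from the other centers and from the common points. For large $C$ we have that $\rho\geq1/K$. Moreover,
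\begin{equation}\label{eq:cheap}
C_1(T)\leq K\delta=K^2/n
\end{equation}
for every bijection $T$ that fixes the common points and preserves the clusters. This proves item 1 of the theorem.

\subsection*{5. Analysis of one cut}

Put $R_w=R\cap P_w$. If $w$ is an inner node, $R_w$ is divided into pairs, with one member in each child, whose segments pass within $\delta^4$ of $c_w$.

We say that subsets $X_w\subset X$ and $Y_w\subset Y$ \textit{represent} $w$ if:

\noindent (R1) both have $n/2^{|w|}$ points, and they have equally many points in each class,

\noindent (R2) the common points of each are exactly those in $P_w$,

\noindent (R3) the symmetric difference of $X_w$ and $R_w$ has at most $2^{|w|}E$ points,

\noindent (R4) they contain no points of clusters centered outside $P_w$, and all points of clusters centered in $\mathrm{int}(P_w)$.

The pair $(X,Y)$ represents the root. A cut is \textit{balanced} if the sets $X'$ and $Y'$ that it produces have equally many points in each class. In the coordinates of an inner node $w$, call a line \textit{tame} if it has $\Gamma$ above it and $-\Gamma$ below it, and has the form
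\begin{equation}\label{eq:tame}
y=\sigma x+\beta,\qquad|\sigma|<2N\delta,\quad|\beta|\lesssim\delta^2.
\end{equation}
Over the unit square, such a line is within $\lesssim\delta$ of $\ell_w$. The common points of $P_w$ outside the fan of $w$ are at distance $\gtrsim1$ from $\ell_w$. Therefore, a tame line divides the common points of $P_w$ exactly as $\ell_w$ does. It also leaves every cluster centered in $P_w\setminus\ell_w$ undivided, on the side of its center.

\begin{lemma}\label{lma:cut}
Suppose that $(X_w,Y_w)$ represents an inner node $w$. Then:

\noindent1. every line that misses and halves $X_w$ has pivot sources of $w$ on both sides,

\noindent2. a line of slope $|\sigma|\leq\frac32N\delta$ is tame if it has pivot sources of $w$ on both sides, or pivot targets of $w$ on both sides,

\noindent3. both lines of a balanced cut of $(X_w,Y_w)$ are tame, and the two resulting pairs represent the children of $w$.
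\end{lemma}

\begin{proof}
Put $e=2^{|w|}E$. By (R4), the whole pivot cluster of $w$ is present.

\noindent1. Let $v$ be a unit normal of the line, and let $X'$ be the half with the smaller values of $z\cdot v$. Put
\begin{equation*}
H=\{z\in X_w:~(z-c_w)\cdot v<-\delta^4\}.
\end{equation*}
At most one member of each pair of $R_w$ belongs to $H$. By (R3), we get that $|H|\leq|X_w|/2+2e$. The sets $H$ and $X'$ are nested, so $|H\setminus X'|\leq2e$. The vectors $\delta^3(j/M,1)$ have lengths $\gtrsim\delta^3$, and the lines that they span make angles $\gtrsim1$. Thus, all but at most one of them have a component $\gtrsim\delta^3$ along $\pm v$. Hence, $H$ contains at least $M-1>2e$ pivot sources, and one of them belongs to $X'$. Reversing $v$ treats the other half.

\noindent2. The line passes within $\lesssim\delta^3$ of $(0,0)$ or of $(\delta,0)$, so it has the form \eqref{eq:tame}. Before the perturbation, $y-\sigma x\geq Nb\delta/2$ on $\Gamma$, and this margin dominates both $\beta$ and the perturbation. The argument for $-\Gamma$ is symmetric.

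\noindent3. By item 1, the line for $X_w$ passes within $\lesssim\delta^3$ of $(0,0)$. Since the cut is balanced, the line for $Y_w$ has pivot targets on both sides, and it passes within $\lesssim\delta^3$ of $(\delta,0)$. The common points on corresponding sides of the two lines form nested sets of equal size. Therefore, no common point lies between the lines.

If $|\sigma|\leq\frac32N\delta$, both lines are tame by item 2. Otherwise, put $\varphi=x-y/\sigma$, with $\varphi=x$ for vertical lines. The coefficients of $\varphi$ are $\lesssim1/\delta$. Thus, the two lines are
\begin{equation*}
\varphi=\beta_1,\qquad\varphi=\delta+\beta_2,\qquad|\beta_1|,|\beta_2|\lesssim\delta^2,
\end{equation*}
and the perturbation changes $\varphi$ by $\lesssim\delta^3$. By the symmetry of the fan, no unperturbed point of $\Gamma$ has $\delta/4\leq|\varphi|\leq3\delta/4$. For consecutive points $z,z'$ of $\Gamma$, the bound $|y/\sigma|\leq b+|\varphi|$ and \eqref{eq:steps} give
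\begin{equation*}
|\varphi(z')-\varphi(z)|\leq\frac{\delta}{8}+\frac{|\varphi(z)|}{16}.
\end{equation*}
Hence, if $|\varphi(z)|>3\delta/4$, then $\varphi(z')$ has the same sign and $|\varphi(z')|>\delta/4$, so in fact $|\varphi(z')|>3\delta/4$. At the ends of $\Gamma$ we have that $\varphi=\pm b-2Nb\delta/\sigma$, and so $|\varphi|\geq b$ at one of them. Consequently, $\varphi$ has constant sign on $\Gamma$, and $|\varphi|>3\delta/4$ there.

Comparing the signs at the two ends gives $|\sigma|<2N\delta$, so both lines have the form \eqref{eq:tame}. The first line separates $\Gamma$ from $-\Gamma$ and has $(0,b)$ above it. The second line divides the common points in the same way. Thus, both are tame.

Properties (R1), (R2), and (R4) for the children now follow. For (R3), note that the only points of $X_w\cap R_w$ that can go to the wrong child are pivot sources of $w$. These form two rows at heights $\pm\delta^3$, up to the perturbation, and the height of a tame line varies by $\lesssim\delta^4$ across them. Hence, all misplaced points go in the same direction. The cut halves $X_w$, and $\ell_w$ halves $R_w$, so at most $e/2$ points are misplaced. The symmetric difference at each child has at most $e+e/2\leq2e$ points.\qed
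\end{proof}

We also need the action of a tame line on a ruler or contact cluster at $(\lambda,0)$. For a point of the cluster, with $\xi_w$ evaluated before the perturbation, we have that
\begin{equation}\label{eq:threshold}
\big|(y-\sigma x-\beta)-\lambda\delta(\xi_w-\sigma/\delta)\big|\lesssim\delta^2.
\end{equation}
Thus, the sign of $\xi_w-\sigma/\delta$ determines the side of the point whenever $|\xi_w-\sigma/\delta|\geq1/20$. For pairs of parallel tame lines, this has two consequences.

\noindent (T1) A ruler cluster is divided in a balanced way if $\sigma/\delta$ is within $1/10$ of an integer. It is divided in an unbalanced way if $\sigma/\delta$ is farther than $1/3$ from all integers.

\noindent (T2) Consider a contact of $w'$ and its descendant $w$. Suppose that the values of $\sigma/\delta$ at these nodes are within $1/3$ of integers $A_{w'}$ and $A_w$. Then the division of the cluster at $w'$ is balanced. The subsequent division of either part at $w$ is balanced if and only if $(A_{w'},A_w)$ belongs to the relation.

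Indeed, a half-plane $\{\xi_{w'}<A_{w'}\}$ contains equally many sources and targets of each quadruple \eqref{eq:contact}. The same holds for a coordinate quadrant with vertex $(A_{w'},A_w)$, except for the quadruple around this vertex, of which it contains exactly one point. That quadruple is present precisely when the pair violates the relation.

\subsection*{6. Cheap maps yield solutions}

Suppose that a BSP map moves every point by less than $1/K\leq\rho$. Then it preserves the classes, and all its cuts are balanced. By Lemma \ref{lma:cut} and induction, the top of its tree of cuts consists of pairs that represent the nodes of the refined tree, and the lines at all inner nodes are tame. By (T1), at each trim $w$ the number $\sigma/\delta$ is within $1/3$ of an integer $A_w\in[-2N,2N]$.

Consider a contact of $w'$ and $w$. Its cluster is complete at $w'$ and is divided there. The contact lies on no other chord, so the part on the kept side reaches $w$ undivided. By (T2), the pair $(A_{w'},A_w)$ belongs to the relation, and in particular to $[N]^2$. Variables that occur in no relation can be set to $1$. By Lemma \ref{lma:scheme}, the grid problem is solvable. This proves item 2 of the theorem.

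\subsection*{7. Solutions yield cheap maps}

It remains to exclude new obstructions below the leaves of the refined tree. There, all centers lie on the boundary of a convex polygon, which prevents halving lines from turning about them.

\begin{lemma}\label{lma:leaves}
Let $P$ be a convex polygon, and let
\begin{equation*}
U=Z\cup U_1\cup\dots\cup U_s,\qquad V=Z\cup V_1\cup\dots\cup V_s
\end{equation*}
be disjoint unions of finite sets with $Z\subset P$, $|U_i|=|V_i|$, and $\sum_i|U_i|\leq S$, where $S\geq1$. Suppose that $U_i\cup V_i$ lies within $r$ of a point $p_i\in\partial P$, and that $p_i$ is at distance at least $\rho$ from $Z$ and from the other $p_j$. If $0<r\leq\rho/(20S^2)$, there is a BSP map from $U$ to $V$ that fixes every point of $Z$ and sends each $U_i$ to $V_i$.
\end{lemma}

\begin{proof}
It suffices to find one cut that divides $Z$ identically in $U$ and $V$, and divides each $U_i$ and $V_i$ in equal numbers. The two parts then inherit the hypotheses. We omit empty sets $U_i$, so that $s\leq S$.

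Put $\alpha=4r/\rho$ and $l=|Z|$. For each $i$, list $Z$ by the angles $0\leq\theta_1\leq\dots\leq\theta_l\leq\pi$, measured at $p_i$ from a supporting line of $P$. Call the $j$-th point \textit{central} if $|j-l/2|\leq S/2+2$. Exclude the directions within $\alpha$ of the supporting line, of a line $p_ip_j$, or of a line from $p_i$ to a central point. Over all $i$, the excluded directions have measure at most
\begin{equation*}
2\alpha S(2S+5)\leq56S^2r/\rho<\pi.
\end{equation*}
Choose a remaining direction that is parallel to no segment between two points of $U$ or two points of $V$. We measure heights orthogonally to it.

Move each $U_i$ onto $V_i$ along segments, and keep $Z$ fixed. Consider the points of $Z$ in the lower half, and the number of points of each $U_i$ in it. These data can change only at a moment when the two middle heights coincide, and the line $L$ at this height contains both a point of some $U_i$ and a point outside $U_i$. We show that there is no such moment.

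The line $L$ passes within $r$ of $p_i$. The second point cannot belong to another $U_j$, because the directions near $p_ip_j$ are excluded. Hence, it belongs to $Z$. Let $\theta\in(\alpha,\pi-\alpha)$ be the angle of the chosen direction at $p_i$. Then $J=\{j:~|\theta_j-\theta|\leq\alpha\}$ is a nonempty interval of indices. Since $\rho\sin\alpha>2r$, the points of $Z$ before $J$ lie strictly on one side of $L$, and those after $J$ lie strictly on the other. Each of these two groups has at most $(l+S+1)/2$ points. Therefore, $J$ contains a central index, which contradicts the choice of the direction.\qed
\end{proof}

Suppose now that the grid problem is solvable, and let $A_w\in[N]$ satisfy the relations of the scheme. Put $A_w=1$ at the inner nodes that carry no variable. We construct balanced cuts from the root down.

Given a pair that represents an inner node $w$, choose a slope $\sigma$ with $|\sigma/\delta-A_w|\leq1/10$ that is not the slope of a segment between two points of $X_w$. Take a line of this slope that misses and halves $X_w$, and use its translate by $(\delta,0)$ for $Y_w$. By items 1 and 2 of Lemma \ref{lma:cut}, both lines are tame.

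The pivot cluster of $w$ is divided in a balanced way, because its targets are translates of its sources. The ruler and contact clusters on $\ell_w$ are divided in a balanced way by (T1) and (T2). The same holds for the remaining classes by tameness. In particular, the second line misses and halves $Y_w$. Thus, we have a balanced cut, and by item 3 of Lemma \ref{lma:cut} its two parts represent the children of $w$.

At a leaf $w$, the common points lie in $P_w$. By (R4), the clusters that are present have their centers in $P_w$. These centers lie on chords, and therefore on $\partial P_w$. Hence, Lemma \ref{lma:leaves} applies with $S\lesssim1$ and $r\lesssim\delta$. Altogether, we obtain a BSP map that fixes the common points and preserves the clusters. By \eqref{eq:cheap}, its cost is at most $K^2/n$. This proves item 3 and completes the proof of Theorem \ref{thm:realization}.\qed

\end{document}
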